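# A Format-Independent Error Law for Reduction Trees with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-moment models predict that summing independent centered inputs on a binary tree $T$ gives a mean-square error (MSE) proportional to the variance-weighted leaf depth. These models assume that every addition contributes an error of its own. To decide whether another arithmetic can avoid this cost, we let each node store one of $N$ words, computed from its children's words by an arbitrary rule (Section 2). For independent centered inputs from a class that includes normal and uniform laws, we determine the least MSE up to absolute constants, for every tree, variance profile, and $N\ge2$ (Section 3.4). For $2\le k\le N^2$ i.i.d. inputs of variance $\tau^2$, it is $\Theta(\tau^2\Lambda_1(T)/N^2)$, where $\Lambda_1$ is total leaf depth.

We then allow intermediate words to be reused. For i.i.d. inputs from the same class, the best straight-line program with $k-1+r$ two-operand word operations has MSE $\Theta(\tau^2kN^{-2}\log(2+\min\{k/(r+1),N\}))$ (Section 4).

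The argument also covers binary floating-point arithmetic with unit roundoff $u$, unbounded exponents, and i.i.d. centered normal inputs rounded on entry (Section 5). Under faithful rounding, including round-to-nearest, every tree has MSE $\Omega(u^2\tau^2\Lambda_1(T))$ when $ku$ is small. Every straight-line program with $r$ extra additions or subtractions has MSE $\Omega(u^2\tau^2k\log(2+k/(r+1)))$ when $k^2u$ is small. Our lower-bound constants are very small, so the results concern orders of growth.

## 1. Introduction

A finite-precision sum depends on two choices: the reduction tree and the arithmetic at its nodes. Let $p_1,\ldots,p_k$ be independent centered inputs with variances $\tau_i^2$, and let $d_i$ be the depth of leaf $i$ in a full binary tree $T$. Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] analyze the first choice. They model the rounding of a value $x$ as an unbiased error of variance $\nu u^2x^2$ and obtain the leading accumulation error
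$$
\operatorname{MSE}\approx\nu u^2\sum_{i=1}^k\tau_i^2d_i .
$$
For i.i.d. inputs this is $\nu u^2\tau^2\Lambda_1(T)$, where $\Lambda_1(T)=\sum_id_i$. The formula gives their root-mean-square (RMS) exponents $1$, $3/4$, and $1/2$ for sequential, blocked, and pairwise summation. It also makes Huffman trees optimal.

We ask how much the second choice can improve these results. A designer could give each node its own number format, tune the rounding rules to the input law, or replace addition by a lookup table. A node-by-node argument cannot limit the gain, because individual additions can be exact. For example, operands on a common coarse grid can be added for many levels without further error. A lower bound must show that moving the operands onto such a grid costs about as much as it saves.

We prove this in three layers.

*Layer 1 (arbitrary arithmetic on a tree).* Each node stores one of $N$ words, so a $b$-bit format has $N=2^b$. We determine the least MSE up to absolute constants (Theorem 3.6).

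*Layer 2 (extra operations).* Compensated methods reuse intermediate results and therefore are not trees. We determine how much accuracy $r$ extra operations can buy (Theorem 4.2).

*Layer 3 (floating-point arithmetic).* A floating-point partial sum usually lies in a set of $O(1/u)$ numbers. This observation gives lower bounds for round-to-nearest with no statistical assumption on its errors (Theorem 5.1). In [1], the round-to-nearest prediction is empirical.

### 1.1 The Error Law

For $J\subseteq\{1,\ldots,k\}$, let $T_J$ be the tree obtained by deleting the leaves outside $J$ and suppressing nodes with one child. Let $d_i^J$ be the depth of $i$ in $T_J$. Define the *pruned depth cost*
$$
\Gamma_N(T)=\min_J\Big\{\sum_{i\notin J}\tau_i^2+\frac1{N^2}\sum_{i\in J}\tau_i^2(1+d_i^J)\Big\}.\tag{1}
$$
For inputs satisfying Assumption 1 below, the least MSE over all $N$-word arithmetics is $\Theta(\Gamma_N(T))$. Up to constants, the only way to beat the depth formula is therefore to discard inputs. Even this does not help when every input carries at least a fraction $N^{-2}$ of the total variance. Table 1 combines that case with the values of $\Lambda_1$ in [1].

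**Table 1.** Least RMS error over all $N$-word arithmetics, for $2\le k\le N^2$ i.i.d. inputs under Assumption 1.

| Tree | Order of the least RMS error |
|---|---|
| Sequential | $(\tau/N)\,k$ |
| Two-stage, blocks of size $\sqrt k$ | $(\tau/N)\,k^{3/4}$ |
| Geometric with $L$ stages, $L$ fixed | $(\tau/N)\,k^{(1+1/L)/2}$ |
| Pairwise | $(\tau/N)\sqrt{k\log k}$ |

Section 2 defines the model and proves the upper bound. Section 3 proves the matching lower bound. Section 4 treats extra operations, Section 5 treats floating-point arithmetic, and Section 6 discusses earlier work. Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

## 2. Finite-State Model

Write $w\preceq v$ if $w$ equals $v$ or lies below it. Let $q_v$ be the exact sum of the inputs below $v$, and let $\sigma_v^2$ be its variance. The characteristic function of $Z$ is $\phi_Z(t)=\mathbb Ee^{\mathrm itZ}$.

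**Assumption 1 (Inputs).** The inputs are independent and centered, with variances $\tau_i^2>0$. Each $p_i$ has a density bounded by $1/\tau_i$, and
$$
\mathbb Ep_i^4\le9\tau_i^4,\qquad|\phi_{p_i}(t)|^2\le(1+\tau_i^2t^2)^{-1}.
$$

Normal and uniform inputs qualify. For uniform inputs, the last condition is the inequality $1/\sin^2x\ge1/x^2+1/3$. The assumption is in force throughout. By independence,
$$
\mathbb Eq_v^4\le9\sigma_v^4,\qquad|\phi_{q_v}(t)|^2\le(1+\sigma_v^2t^2)^{-1}.\tag{2}
$$

**Definition 2.1 (Scheme).** A *scheme* on $T$ stores a word $m_v$ from a countable set at each node. The word at leaf $i$ is a function of $p_i$. The word at an internal node is a function of its children's words. The estimate of $\sum_ip_i$ is a function of the root's word. These functions may vary between nodes, depend on $T$ and the input laws, and use independent random draws. A scheme is *$N$-state*, with $N\ge2$, if each node uses at most $N$ words.

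Let $\operatorname{MSE}_N^*(T)$ be the infimum of the MSE over $N$-state schemes. Random draws, even shared ones, do not lower this infimum, because we can fix a favorable outcome.

### 2.1 An Exact Distortion Recurrence

A word need not represent a number, so we assign it its conditional mean. Set
$$
X_v=\mathbb E[q_v\mid m_v],\qquad D_v=\mathbb E(q_v-X_v)^2 .
$$
Every estimate has MSE at least $D_{\rm root}$. The *local distortion* is $\Delta_i=D_i$ at a leaf and
$$
\Delta_v=\mathbb E(X_{v_1}+X_{v_2}-X_v)^2
$$
at a node with children $v_1,v_2$. The following orthogonality identity is known in network source coding [6].

**Lemma 2.2 (Distortion recurrence).** Let $U$ be a connected set of nodes with top node $v$. Its *pieces* are the inputs $p_i$ at leaves in $U$, together with the variables $X_w$ at nodes $w\notin U$ whose parent is in $U$. The pieces are independent, and their sum $S$ satisfies
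$$
X_v=\mathbb E[S\mid m_v],\qquad\mathbb E(S-X_v)^2=\sum_{w\in U}\Delta_w .
$$
In particular, $D_v=\sum_{w\preceq v}\Delta_w$.

*Proof.* The pieces come from disjoint subtrees. Condition on the inputs and words that define them, and on the draws in $U$. This information determines $m_v$, and the conditional mean of $q_v$ is $S$. Hence $X_v=\mathbb E[S\mid m_v]$ and
$$
D_v=\mathbb E(q_v-S)^2+\mathbb E(S-X_v)^2=\sum_{\text{pieces }X_w}D_w+\mathbb E(S-X_v)^2 .
$$
At an internal node, $U=\{v\}$ gives $D_v=D_{v_1}+D_{v_2}+\Delta_v$. Iterating and substituting proves the lemma. ∎

We use conditional means through two inequalities. Suppose $X=\mathbb E[S\mid X]$ and $\eta=\mathbb E(S-X)^2$. Taylor expansion about $X$ gives
$$
|\phi_X(t)-\phi_S(t)|\le\eta t^2/2.\tag{3}
$$
If $f$ is bounded and $f(x)+x^2/2$ is convex, Jensen's inequality gives
$$
\mathbb Ef(X)\le\mathbb Ef(S)+\eta/2.\tag{4}
$$

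### 2.2 Attaining the Pruned Depth Cost

We need two standard facts about a single quantizer. The second is a case of Pierce's bound [9].

**Lemma 2.3 (One quantizer).**

(a) If $Z$ has density at most $1/\sigma$, and $X$ lies in a set $E$ of at most $N$ points with probability at least $1/2$, then $\mathbb E(Z-X)^2\ge\sigma^2/(256N^2)$.

(b) If $\mathbb EZ^4\le9\sigma^4$ and $N\ge2$, then some set $E$ of at most $N$ points has $\mathbb E\operatorname{dist}(Z,E)^2\le C\sigma^2/N^2$.

*Proof.* (a) The event $\operatorname{dist}(Z,E)\le\sigma/(8N)$ has probability at most $1/4$. Thus $|Z-X|>\sigma/(8N)$ with probability at least $1/4$.

(b) Take $\sigma=1$ and $n=(N-1)/7$. For each integer $l\ge0$, put into $E$ the multiples of $2^{3l/2}/n$ that lie in $[-2^l,2^l]$. Then $|E|\le1+2n\sum_l2^{-l/2}\le N$. Rounding $x$ toward zero in the first interval that contains it gives $\operatorname{dist}(x,E)^2\le(1+8|x|^3)/n^2$. ∎

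**Proposition 2.4 (Upper bound).** $\operatorname{MSE}_N^*(T)\le C\,\Gamma_N(T)$.

*Proof.* Choose $J$ attaining (1), and ignore the other inputs. Nodes suppressed in $T_J$ copy the relevant child's word. Build the scheme on $T_J$ from the leaves upward.

At an internal node, $X_{v_1}+X_{v_2}$ is a conditional mean of $q_v$, so it obeys the fourth-moment bound in (2). Store its nearest point in the set from Lemma 2.3(b), and treat the inputs in the same way. Passing to conditional means cannot increase the error, so $\Delta_v\le C\sigma_v^2/N^2$. The variances at the nodes of $T_J$ sum to $\sum_{i\in J}\tau_i^2(1+d_i^J)$. Apply Lemma 2.2 and add the ignored variance. ∎

## 3. Lower Bound for Reduction Trees

We first treat schemes that are moderately accurate at every node. To cover floating-point arithmetic later, we also weaken the limit on the number of words.

**Definition 3.1 (Tame scheme).** A scheme is *$N$-tame* if every node $v$ satisfies $D_v\le\sigma_v^2/25$ and has a set of at most $N$ words with total probability at least $1/2$.

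### 3.1 The Grain of a Partial Sum

Earlier rounding can make later additions exact, but its influence fades as independent terms are added. We measure that influence by the *grain* $g_v$, defined by
$$
g_v^2=40\sum_{w\preceq v}\frac{\sigma_w}{\sigma_v}\,\Delta_w .\tag{5}
$$
In a tame scheme, $g_v>0$ by Lemma 2.3(a). The next lemma shows that $X_v$ behaves like a continuous variable at scales above $g_v$. The discount $\sigma_w/\sigma_v$ will let us charge each local distortion only a bounded total amount.

Let $\mathcal F$ be the set of functions $f\ge0$ such that $f(x)+x^2/2$ is convex, $f\in L^1(\mathbb R)$, and $f'\in L^2(\mathbb R)$. These functions are bounded.

**Lemma 3.2 (Smoothness above the grain).** In an $N$-tame scheme, every node satisfies:

(a) $|\phi_{X_v}(t)|\le\exp(-\tfrac14\min\{\sigma_v^2t^2,1\})$ for $|t|\le1/g_v$;

(b) $\int_{|t|\le1/g_v}|\phi_{X_v}(t)|^2\,dt\le1400/\sigma_v$;

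(c) $\mathbb Ef(X_v)\le(5/\sigma_v)\int f+g_v^2/2$ for all $f\in\mathcal F$.

*Proof.* We use induction from the leaves, writing $X,\sigma,g$ for $X_v,\sigma_v,g_v$. Apply Lemma 2.2 to $U=\{w\preceq v:\sigma_w>\sigma/10\}$. By (5), the sum $S$ of the pieces satisfies
$$
\mathbb E(S-X)^2\le g^2/4.\tag{6}
$$
Give a piece $X_w$ the parameters $(\sigma_j,g_j)=(\sigma_w,g_w)$, and give a piece $p_i$ the parameters $(\tau_i,0)$. Write $\phi_j$ for the characteristic function of piece $j$. Then $\sum_j\sigma_j^2=\sigma^2$, and (5) gives
$$
\sum_j\frac{\sigma_j^2}{\sigma^2}g_j^2\le\frac1{10}\sum_j\frac{\sigma_j}{\sigma}g_j^2\le\frac{g^2}{10}.
$$
Call a piece *fine* if $g_j\le g$. By Markov's inequality, $\bar\sigma^2:=\sum_{j\text{ fine}}\sigma_j^2\ge0.9\,\sigma^2$.

*Part (a).* Put $x=\sigma^2t^2$. By (2), (3), and tameness,
$$
|\phi_X(t)|\le(1+x)^{-1/2}+x/50 .
$$
The right side is convex in $x$, equals $1$ at $x=0$, and is below $3/4$ at $x=1$ and $x=8$. It is therefore at most $1-\frac14\min\{x,1\}$ for $x\le8$.

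Now let $x\ge8$ and $|t|\le1/g$. Every fine piece has $|\phi_j(t)|^2\le(1+4\sigma_j^2/\sigma^2)^{-1}$. For an input this follows from Assumption 1. For another piece it follows from (a), since $\min\{\sigma_j^2t^2,1\}\ge8\sigma_j^2/\sigma^2$. Multiplying gives $|\phi_S(t)|^2\le1/4.6$. By (3) and (6), $|\phi_X(t)|\le\frac12+\frac18<e^{-1/4}$.

*Part (c).* Let $Z$ be $S$ plus an independent uniform variable on $[-g,g]$. Then $\mathbb E[Z\mid X]=X$ and $\mathbb E(Z-X)^2\le g^2$. By (4), it suffices to show that $Z$ has density at most $5/\sigma$.

For each fine piece, put $n_j=\bar\sigma^2/\sigma_j^2$, so that $\sum1/n_j=1$. If an input piece has $n_j<2$, its own density bound proves the claim. Otherwise, Bernoulli's inequality gives, for each input piece,
$$
\int|\phi_j|^{n_j}\le\int\frac{dt}{1+\bar\sigma^2t^2/2}=\frac{\pi\sqrt2}{\bar\sigma}\le\frac5\sigma .
$$
Every other fine piece has $n_j\ge90$. Split its integral at $|t|=1/\sigma_j$ and use (a) and (b):
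$$
\int_{|t|\le1/g}|\phi_j|^{n_j}\le\frac{2\sqrt\pi+1400\sqrt{n_j}\,e^{-(n_j-2)/4}}{\bar\sigma}\le\frac5\sigma .
$$
Hölder's inequality now yields $\int_{|t|\le1/g}|\phi_S|\le5/\sigma$. With $\operatorname{sinc}y=(\sin y)/y$, the Fejér identity is
$$
\int(1-a|t|)_+e^{\mathrm ity}\,dt=a^{-1}\operatorname{sinc}^2\big(y/(2a)\big).\tag{7}
$$
Take $a=g$. Since $\operatorname{sinc}^2\ge1/2$ on $[-\frac12,\frac12]$, we get $\Pr(|S-z|\le g)\le2g\cdot5/\sigma$ for every $z$. Dividing by $2g$ gives the density bound.

*Part (b).* Divide the line into consecutive intervals $I_l$ of length $g$. Put $\pi_l=\Pr(X\in I_l)$ and, when $\pi_l>0$, $r_l=\mathbb E[\,|Z-X|\mid X\in I_l]$. Markov's inequality and the density bound give
$$
\pi_l/2\le\Pr(\operatorname{dist}(Z,I_l)\le2r_l)\le5(g+4r_l)/\sigma .
$$
Because $\sum_l\pi_lr_l\le g$, it follows that $\sum_l\pi_l^2\le50g/\sigma$.

Let $X'$ be an independent copy of $X$. By Cauchy–Schwarz, their interval indices have any prescribed difference with probability at most $\sum_l\pi_l^2$. Identity (7) with $a=g/2$ therefore gives
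$$
\int_{|t|\le1/g}|\phi_X|^2\le\frac4g\,\mathbb E\operatorname{sinc}^2\frac{X-X'}g\le\frac4g\Big(3+2\sum_{l\ge1}l^{-2}\Big)\frac{50g}\sigma\le\frac{1400}\sigma .\qquad∎
$$

### 3.2 Raising a Test Function

Lemma 3.2 suffices for pairwise trees, because a variable with few values must have a large grain. Along a sequential chain, however, many nodes share the same grain. To count these nodes separately, we will raise a single test function at the likely values of each node in turn. The next lemma bounds the cost of one such step.

For $f\in\mathcal F$, with Fourier transform $\hat f(t)=\int f(x)e^{-\mathrm itx}dx$, define
$$
R_\lambda(f)=\frac1{2\pi}\int_{|t|\le1/\lambda}t^4|\hat f(t)|^2\,dt .
$$

**Lemma 3.3 (Raising).** Let $f\in\mathcal F$, let $\lambda>0$, and let $E\subset\mathbb R$ be finite. There is a function $h\ge0$ with $f+h\in\mathcal F$ and $h=\lambda^2/200$ on $E$, such that
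$$
\int h\le4\lambda^3|E|+\frac{\lambda^2}{16}R_\lambda(f),\tag{8}
$$
$$
\|(f+h)'\|_2^2\le\|f'\|_2^2+2\int h.\tag{9}
$$

*Proof.* Replacing $f(x)$ by $\lambda^{-2}f(\lambda x)$, we may assume $\lambda=1$. Put $\varepsilon=1/200$ and $\Phi(x)=f(x)+x^2/2$. For each $e\in E$, choose a supporting line $\ell_e$ of $\Phi$ at $e$. Define $h$ by
$$
\Phi+h=\max\Big\{\Phi,\ \max_{e\in E}(\ell_e+\varepsilon)\Big\}.
$$
This function is convex. Moreover, $0\le h\le\varepsilon$, $h=\varepsilon$ on $E$, and $h$ vanishes outside the bounded intervals $I_e=\{\Phi<\ell_e+\varepsilon\}$. Thus $f+h\in\mathcal F$. As measures, $f''$ and $(f+h)''$ are both at least $-dx$. Integration by parts gives (9):
$$
\|(f+h)'\|_2^2-\|f'\|_2^2=-\int h\,\{f''+(f+h)''\}\le2\int h .
$$

The intervals with $|I_e|\le800$ contribute at most $4|E|$ to $\int h$. Call the others *long*. Since $12\varepsilon\le1/16$, it remains to show that their union has length at most $12R_1(f)$.

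Let $F(x)=\operatorname{sinc}^2(x/2)/(2\pi)$. By (7), this probability density has Fourier transform $(1-|t|)_+$. Let $\mu=\Phi''$, a nonnegative measure, and put $\zeta=f''*F$. Then
$$
\mu*F=1+\zeta,\qquad\|\zeta\|_2^2\le R_1(f).
$$
Set $G(x)=10x^{-2}\mathbf 1_{|x|\ge99}$, so $\int G=20/99$. We have $F(x)\le2/(\pi x^2)$ and $\int_{-1}^1F\ge1/4$. Consequently $F(x)\le(G*F)(x)$ for $|x|\ge100$.

On a long interval $I_e$, the convex function $\Phi-\ell_e$ takes values in $[0,\varepsilon]$. Its slopes on the middle half are at most $4\varepsilon/|I_e|$ in magnitude. That half therefore has $\mu$-measure below $1/100$. A point $x$ in the middle quarter is at distance at least $100$ from the complement of the middle half. Hence
$$
1+\zeta(x)\le\tfrac1{100}+(G*F*\mu)(x)\le\tfrac14+(G*\zeta)(x).
$$
Thus $G*\zeta-\zeta\ge3/4$ on every middle quarter. Since $\|G*\zeta-\zeta\|_2\le\frac54\|\zeta\|_2$, the union of the middle quarters has length at most $3R_1(f)$. Dilating each component of this union by a factor of four about its center covers all long intervals. ∎

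### 3.3 Accumulation Along a Path

At each internal node, call a child of larger variance *heavy* and the other child *light*, breaking ties arbitrarily. If $v$ has light child $y$, set
$$
\lambda_v=10^{-5}\min\{\sigma_v/N,\ \sigma_y\}.
$$
Averaging a test function over a light child lowers $\|f'\|_2^2$. This decrease pays for the term $R_\lambda$ in (8).

**Lemma 3.4 (Path inequality).** In an $N$-tame scheme, let $v_j$ have heavy child $v_{j-1}$ and light child $y_j$, for $1\le j\le n$. If $\sigma_{v_n}\le2\sigma_{v_0}$, then
$$
\sum_{j=1}^n\lambda_{v_j}^2\le\sum_{j=1}^ng_{y_j}^2+400\Big(g_{v_0}^2+\sum_{j=1}^n\Delta_{v_j}\Big).
$$

*Proof.* Write $\lambda_j=\lambda_{v_j}$, and call $j$ *good* if $g_{y_j}\le\lambda_j$. The first sum on the right pays for the other indices. Let $B=\sum_{j\text{ good}}\lambda_j^2$.

Starting from $f_n=0$, define functions in $\mathcal F$ by
$$
\tilde f_j(x)=\mathbb Ef_j(x+X_{y_j}),\qquad f_{j-1}=\tilde f_j+h_j .
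$$
If $j$ is not good, take $h_j=0$. If $j$ is good, apply Lemma 3.3 to $\tilde f_j$ at scale $\lambda_j$. For $E$, use a set of at most $N$ points that contains $X_{v_{j-1}}$ with probability at least $1/2$.

By (4) and independence,
$$
\mathbb Ef_j(X_{v_j})\le\mathbb E\tilde f_j(X_{v_{j-1}})+\Delta_{v_j}/2 .
$$
For good $j$, we also have $\mathbb Eh_j(X_{v_{j-1}})\ge\lambda_j^2/400$. Summing over $j$ and applying Lemma 3.2(c) at $v_0$ gives
$$
\frac B{400}\le\frac5{\sigma_{v_0}}\int f_0+\frac12\Big(g_{v_0}^2+\sum_j\Delta_{v_j}\Big).\tag{10}
$$

It remains to bound $\int f_0=\sum_j\int h_j$. By Plancherel's theorem,
$$
\delta_j:=\|f_j'\|_2^2-\|\tilde f_j'\|_2^2=\frac1{2\pi}\int\big(1-|\phi_{X_{y_j}}(t)|^2\big)\,t^2|\hat f_j(t)|^2\,dt\ge0 .
$$
For good $j$ we have $g_{y_j}\le\lambda_j\le\sigma_{y_j}$. Lemma 3.2(a) then shows that, for $|t|\le1/\lambda_j$,
$$
1-|\phi_{X_{y_j}}(t)|^2\ge1-e^{-\lambda_j^2t^2/2}\ge\lambda_j^2t^2/4 .
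$$
Hence $\delta_j\ge\lambda_j^2R_{\lambda_j}(f_j)/4\ge\lambda_j^2R_{\lambda_j}(\tilde f_j)/4$. Inequality (8) becomes
$$
\int h_j\le4N\lambda_j^3+\delta_j/4 .
$$
Telescoping (9) from $f_n=0$ gives $\sum_j\delta_j\le2\int f_0$. Combining the last two bounds and using $N\lambda_j\le2\cdot10^{-5}\sigma_{v_0}$, we obtain
$$
\int f_0\le8N\sum_{j\text{ good}}\lambda_j^3\le16\cdot10^{-5}\,\sigma_{v_0}B .
$$
The first term on the right of (10) is therefore at most $B/800$. Moving it to the left proves the lemma. ∎

### 3.4 The Optimal Error

We now sum the path inequality over the tree.

**Proposition 3.5 (Tame lower bound).** Every $N$-tame scheme has $D_{\rm root}\ge c\,\Gamma_N(T)$.

*Proof.* Write $D=D_{\rm root}=\sum_w\Delta_w$. Assign an internal node to class $l\in\mathbb Z$ if $2^{l-1}<\sigma_v^2\le2^l$. A light child never shares its parent's class. Each connected component of a class is therefore a path $v_1,\ldots,v_n$ along heavy edges. Its *base* $v_0$, the heavy child of its lowest node, has $\sigma_{v_0}^2>2^{l-2}$. Thus Lemma 3.4 applies to every component.

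Fix a node $w$. The variances of successive light nodes $y\succeq w$ at least double, so $\sum_y\sigma_w/\sigma_y\le4$. The components with base $v_0\succeq w$ have distinct classes $l$ with $2^l\ge\sigma_w^2$, so $\sum_{v_0}\sigma_w/\sigma_{v_0}\le7$. By (5),
$$
\sum_{y\text{ light}}g_y^2\le160D,\qquad\sum_{\text{bases }v_0}g_{v_0}^2\le280D .
$$
Summing Lemma 3.4 gives $\sum_v\lambda_v^2\le CD$. Lemma 2.3(a) handles the leaves. Writing $y(v)$ for the light child of $v$, we conclude that
$$
\sum_i\frac{\tau_i^2}{N^2}+\sum_{v\text{ internal}}\min\Big\{\frac{\sigma_v^2}{N^2},\,\sigma_{y(v)}^2\Big\}\le CD.\tag{11}
$$
Delete the leaves below $y(v)$ whenever $\sigma_{y(v)}<\sigma_v/N$, and let $J$ be the remaining set. The terms of (11) at these nodes pay for the deleted variance. Every branching node of $T_J$ contributes $\sigma_v^2/N^2$ to (11). The left side of (11) is therefore at least the cost of $J$ in (1). ∎

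A subtree that violates tameness has already lost a constant fraction of its variance, so we can afford to discard it.

**Theorem 3.6 (Format-independent error law).** Under Assumption 1, every full binary tree $T$ and every integer $N\ge2$ satisfy
$$
c\,\Gamma_N(T)\le\operatorname{MSE}_N^*(T)\le C\,\Gamma_N(T).
$$

*Proof.* Proposition 2.4 is the upper bound. For the lower bound, fix $c\le1/25$ for which Proposition 3.5 holds, and use induction on $k$. Consider a deterministic $N$-state scheme. If it is tame, we are done. Otherwise, some node has $D_w>\sigma_w^2/25$. If $w$ is the root, take $J=\varnothing$ in (1).

If $w$ is not the root, let $T'$ be the tree on the inputs outside its subtree, and let $q'$ be their sum. The residual $q_w-X_w$ has mean zero given $m_w$ and those inputs. Hence
$$
D_{\rm root}=D_w+\mathbb E(q'+X_w-X_{\rm root})^2 .
$$
For each fixed value of $m_w$, the parent of $w$ applies a fixed map to the sibling's word. Composing this map with the sibling's rule gives an $N$-state scheme on $T'$, with estimate $X_{\rm root}-X_w$. By induction,
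$$
D_{\rm root}\ge\sigma_w^2/25+c\,\Gamma_N(T')\ge c\,\Gamma_N(T).\qquad∎
$$

The pruned cost simplifies in two useful cases.

**Corollary 3.7 (Depth formulas).** Let $W=\sum_i\tau_i^2$.

(a) If $k\ge2$ and every $\tau_i^2\ge W/N^2$, then
$$
\operatorname{MSE}_N^*(T)\asymp\Gamma_N(T)\asymp N^{-2}\sum_i\tau_i^2d_i .
$$

(b) For i.i.d. inputs and every $k$, $N$, and $T$,
$$
\Gamma_N(T)\ge\tfrac12k\tau^2\min\{1,\ N^{-2}\max(1,\log_2k)\}.
$$
Balanced trees attain this order.

*Proof.* (a) Keeping all leaves gives $\Gamma_N\le2N^{-2}\sum_i\tau_i^2d_i$. The hypothesis implies $k\le N^2$. Deleting leaf $i$ from any pruned tree therefore lowers its weighted depth by at most $k\tau_i^2+W\le2N^2\tau_i^2$. It follows that $\Gamma_N\ge\frac12N^{-2}\sum_i\tau_i^2d_i$.

(b) If $|J|\le k/2$, use the first term of (1). Otherwise, use $\sum_{i\in J}d_i^J\ge|J|\log_2|J|$. For a balanced tree, keep either all leaves or none. ∎

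Part (a) proves Table 1. Under its hypothesis, Huffman trees remain optimal up to a constant when the arithmetic is optimized too. Part (b) determines the necessary word length. For $k\ge2$ i.i.d. inputs and $\epsilon$ below an absolute constant, reaching MSE $\epsilon k\tau^2$ on the best tree takes $\frac12\log_2\log_2k+\frac12\log_2(1/\epsilon)+O(1)$ bits per word.

## 4. Programs with Extra Operations

A *program* encodes each input as one word and then performs a fixed sequence of operations. Each operation forms a new word from two earlier words, which may be reused. The estimate is read from the last word. The rules are arbitrary, as in Definition 2.1.

For i.i.d. inputs and an integer $r\ge0$, let $\operatorname{MSE}_N^*(k,r)$ be the infimum of the MSE over $N$-state programs with at most $k-1+r$ operations. A program with few extra operations consists of few trees, and their distortions add.

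**Lemma 4.1 (Decomposition into trees).** Consider a program with at most $k-1+r$ operations in which $j$ inputs have no path to the output. The other inputs split into at most $r+j+1$ groups such that
$$
\operatorname{MSE}\ge j\tau^2+\sum_a\bar D_a .
$$
Here $\bar D_a$ is an average of root distortions of tree schemes on group $a$. These schemes arise from part of the program by fixing some operands to constants.

*Proof.* Keep only the nodes with a path to the output. If $n$ operations remain, there are $2n$ operand uses and $k-j+n-1$ words other than the output. Each of these words is used at least once. Thus at most $n-k+j+1\le r+j$ words are used more than once.

List the reused words and the output in order of computation as $z_1,z_2,\ldots$. Cutting at these words splits the program into trees. Group $a$ consists of the inputs of the tree that produces $z_a$.

Reveal all the words $z_a$ to the estimator. Prescribing their values imposes one separate condition on the inputs and draws of each tree. The groups therefore remain independent, and their conditional variances add. The conditional law of group $a$ is its law given $z_1,\ldots,z_a$. The words $z_1,\ldots,z_{a-1}$ are independent of that group and act as constants. Absorbing each operation with a constant operand into the node below gives a tree scheme. The unused inputs contribute $j\tau^2$. ∎

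**Theorem 4.2 (Operations versus accuracy).** For i.i.d. inputs under Assumption 1, and all $k\ge1$, $r\ge0$, and $N\ge2$,
$$
\operatorname{MSE}_N^*(k,r)\asymp\frac{k\tau^2}{N^2}\log(2+Q),\qquad Q=\min\Big\{\frac k{r+1},\,N\Big\}.
$$

*Proof.* Appendix A gives the construction. For the lower bound, apply Lemma 4.1. If $j\ge k/(2N)$, the term $j\tau^2$ suffices.

Otherwise, at least $3k/4$ inputs lie in at most $2k/Q$ groups. Groups of size below $Q/8$ contain at most $k/4$ inputs. By Theorem 3.6 and Corollary 3.7(b), each remaining group contributes at least $c\tau^2N^{-2}\log(2+Q)$ per input. ∎

Thus removing the logarithmic factor of pairwise summation, uniformly in $N$, takes $\Omega(k)$ extra operations. The cap at $\log N$ arises because a program can afford to ignore $k/N^2$ inputs and spend the saved operations on higher precision.

## 5. Floating-Point Arithmetic

Consider binary floating-point numbers with unit roundoff $u$ and unbounded exponents. Rounding is *faithful* if it fixes representable values and sends every other value to one of its two neighbors. The choice may be deterministic or use independent draws. Each input is rounded on entry, and error is measured against the sum of the unrounded inputs. This corresponds to the rounded leaves of [1].

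**Theorem 5.1 (Floating-point lower bounds).** Let the inputs be i.i.d. centered normal variables with variance $\tau^2$, and let rounding be faithful.

(a) If $ku\le2^{-14}$, summation on any tree $T$ has $\operatorname{MSE}\ge c\,u^2\tau^2\Lambda_1(T)$.

(b) If $k^2u\le2^{-14}$, any straight-line program with at most $k-1+r$ additions and subtractions has
$$
\operatorname{MSE}\ge c\,u^2\tau^2k\log\Big(2+\frac k{r+1}\Big).
$$

*Proof.* We first count likely words. Consider a tree with at most $4k$ roundings whose leaves are distinct inputs or constants. At a node that depends on an input, the exact value is $a_v+q_v'$. Here $a_v$ is a constant, and $q_v'$ is a centered normal signed sum with variance $\sigma_v^2\ge\tau^2$.

Put $H=\tau/(1600ku)$, and suppose that $|a_w|\le H$ at all such nodes $w\preceq v$. Each rounding has relative error at most $2u$. Since $16ku\le1$, induction shows that the local error at $w$ has RMS at most $4u(H+\sigma_w)$. The accumulated error at $v$ therefore has RMS at most
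$$
16ku(H+\sigma_v)\le\sigma_v/50.\tag{12}
$$
The following three conditions fail with probabilities below $0.07$, $0.2$, and $0.03$, respectively:

- $|q_v'|\le15\sigma_v/8$;
- $|a_v+q_v'|\ge\sigma_v/4$;
- the accumulated error has magnitude at most $\sigma_v/8$.

With probability at least $1/2$, the computed value is thus within $2\sigma_v$ of $a_v$ and has magnitude at least $\sigma_v/8$. Floating-point numbers in this region are at least $u\sigma_v/8$ apart. There are at most $N:=33/u$ of them.

(a) Here all $a_v=0$. If some $D_v>\sigma_v^2/25$, the MSE exceeds $\tau^2/25$, which suffices because $u^2\Lambda_1\le1$. Otherwise the scheme is $N$-tame. Proposition 3.5 and Corollary 3.7(a) give the bound.

(b) Lemma 2.3(a) at the leaves gives $\operatorname{MSE}\ge cu^2k\tau^2$, which settles $r\ge k$. An unused input costs $\tau^2$, which also suffices. Assume therefore that $r<k$ and that all inputs are used.

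Apply Lemma 4.1. Within each tree, also reveal the draws at nodes that depend only on constants. We claim that a group of $n\ge1$ inputs has distortion at least $cu^2\tau^2n\log(2n)$, whatever the constants are. If all $|a_v|\le H$, this follows as in (a), using Corollary 3.7(b).

Otherwise, take a lowest input-dependent node $v$ with $|a_v|>H$. The errors strictly below it obey (12). With probability at least $1/2$, its pre-rounding value is within $2\sigma_v$ of $a_v$. The hypothesis gives $H\ge8\sqrt k\,\tau\ge8\sigma_v$, so the spacing in this range is at least $uH/2$. On this event the word takes at most $Ck\sigma_v/\tau$ values. Lemma 2.3(a) gives
$$
D_v\ge c\tau^2/k^2\ge cu^2\tau^2k^2 .
$$
The root distortion is at least $D_v$, so the claim follows.

Finally, there are at most $r+1$ groups. At least half of the inputs therefore lie in groups of size at least $k/(2r+2)$. Summing the claim over these groups proves (b). ∎

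Stochastic rounding has local variance at most $u^2x^2$. The exact recurrence of [1, Theorem 2.2] adds these variances over the nodes and gives MSE at most $(1+u^2)^ku^2\tau^2(k+\Lambda_1)$. Part (a) is therefore sharp up to a constant for $k\ge2$.

## 6. Related Work

### 6.1 Summation Error

Higham [2] compares summation orders through worst-case bounds. Hallman and Ipsen [3] give probabilistic upper bounds on general trees in terms of squared partial sums. Kao and Wang [4] optimize a deterministic first-order bound over trees. Sao et al. [1] derive and optimize the depth formulas studied here. These analyses fix the arithmetic or a model of its errors, whereas Theorem 3.6 minimizes the actual MSE over all arithmetics of a given word length.

Combining inexpensive block sums with an accurate final stage is the FABsum design of Blanchard, Higham, and Mary [5]. Our construction for Theorem 4.2 follows that design. The lower bound shows that its trade-off has the optimal order.

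### 6.2 Finite Messages on Trees

The closest earlier lower bound known to us is that of Yang, Grover, and Kar [6]. They identify the accumulation of local distortions in Lemma 2.2 and bound communication rates for Gaussian sums on tree networks. Each transmitting node in their model has a Gaussian source of its own, and their upper and lower bounds meet as the distortion tends to zero. An internal node of a reduction tree sees only two discrete words, so its local distortion can vanish. Our bound allows for this and holds uniformly in the tree and the word length.

Jain, Koehler, Liu, and Mossel [7] show that finite messages lose accuracy in reconstruction on regular trees. Their proof compares a central limit theorem with the distance of finitely supported laws from a Gaussian. Lemma 3.2 uses the same tension, but needs only a constant-factor growth in variance at each induction step. A sequential tree is a one-pass algorithm with finite memory. In that setting, Braverman, Garg, and Woodruff [8] prove that the majority of $k$ random signs requires $\Omega(\log k)$ bits.

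### 6.3 Analytic Tools

Lemma 3.2 uses Esseen's concentration inequality [10] and the Hölder argument from Ball's cube-slicing proof [11]. The test functions in Section 3 were suggested by Krylov's estimates for the distributions of controlled diffusions [12]. Lemma 4.1 uses the rectangle property of communication protocols [13].

## 7. Summary and Limitations

For inputs satisfying Assumption 1, the pruned depth cost determines the best accuracy of a reduction tree over all arithmetics of a fixed word length. When no input has negligible variance, it has the order of the depth formula in [1]. In that regime, no choice of format or rounding rule improves the centered exponents or the logarithmic factor of pairwise summation. For i.i.d. inputs, extra operations reduce the logarithm at the rate given by Theorem 4.2.

### 7.1 Limitations

- The proof of Theorem 3.6 gives a lower constant of about $10^{-15}$. It does not rank particular formats at practical sizes.
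- Independence cannot simply be dropped: correlated inputs with a constant sum admit zero error.
- An arbitrary scheme can subtract known means at the leaves. The noncentered statistic $\Lambda_2$ of [1] therefore has no counterpart in this model.
- The wiring is fixed before the inputs are seen, and each word serves one sum. Sorting the inputs and jointly coding many sums are not covered.
- Theorem 5.1 needs normal inputs and its stated size conditions. We prove a matching floating-point upper bound only for part (a), under stochastic rounding.

## Appendix A. Construction for Theorem 4.2

Ignore $j=\lfloor k/N^2\rfloor$ inputs, at cost $j\tau^2$. Put $k'=k-j$ and $\sigma^2=k'\tau^2$. For a sufficiently large absolute integer $C_0$, let
$$
n=\max\big\{1,\ \min\{k',\lfloor(r+j)/C_0\rfloor\}\big\}.
$$
Since $k/(r+j+1)\le\min\{k/(r+1),N^2\}$, we have $\log(2k'/n)\le C\log(2+Q)$.

Split the inputs into $n$ blocks whose sizes differ by at most one. Sum each block on a balanced tree with the scheme of Proposition 2.4, keeping all its leaves. This takes $k'-n$ operations. The block estimates $X_1,\ldots,X_n$ have total distortion at most $C\sigma^2N^{-2}\log(2+Q)$.

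If $n=1$, we are done. Otherwise, it suffices to encode $S=\sum_aX_a$ in one word with MSE $O(\sigma^2/N^2)$, using at most $C_0n$ operations. The total count is then at most $k-1+r$. By (2), $\mathbb ES^4\le9\sigma^4$ and $\mathbb EX_a^4\le36\sigma^4/n^2$.

*Conversion to integers.* Set $\theta=\sigma/(N\sqrt n)$. Let $K_a$ be the integer nearest $X_a/\theta$ if $|X_a|\le N^2\theta$, and zero otherwise. The fourth-moment bound gives $\mathbb E(X_a-\theta K_a)^2\le37\theta^2$. Let $K$ be $\sum_aK_a$ minus the integer nearest its mean. By independence,
$$
\mathbb E(S-\theta K)^2\le Cn\theta^2=C\sigma^2/N^2 .
$$

*Exact addition.* A word holds $b=\lfloor\log_2N\rfloor$ bits. Each $K_a$ occupies $O(1)$ words, and each of these is one function of the block's word. Add the integers pairwise with ripple carries. An addition at level $l\ge1$ takes $O(l)$ word operations. Computing $K$ therefore takes $O(n)$ operations.

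*Return to one word.* Choose an integer $e$ with $\sqrt n\le2^e<2\sqrt n$. With $O(1)$ operations, extract bits $e,\ldots,e+2b-1$ of the two's-complement representation of $K$ into two words. They represent a signed multiple $K'$ of $2^e$.

Put $R=2^{e+2b-1}$, so that $\theta R\ge N\sigma/8$. If $|K|<R$, then $\theta|K-K'|\le2\sigma/N$. Otherwise $|K-K'|\le2|K|$, and
$$
\theta^2K^2\mathbf 1_{|K|\ge R}\le4(S-\theta K)^2+4S^2\mathbf 1_{|S|\ge\theta R/2}.
$$
The right side has mean $O(\sigma^2/N^2)$ by the fourth-moment bound. Hence $\mathbb E(S-\theta K')^2\le C\sigma^2/N^2$.

One final operation maps the two words to the point nearest $\theta K'$ in the set $E$ that Lemma 2.3(b) supplies for $S$. The resulting error is at most $2|S-\theta K'|+\operatorname{dist}(S,E)$, whose mean square is $O(\sigma^2/N^2)$. ∎

## References

1. P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.
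2. N. J. Higham. The accuracy of floating point summation. *SIAM J. Sci. Comput.* 14, 1993.
3. E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. *Numer. Math.* 155, 2023. arXiv:2203.15928.
4. M.-Y. Kao and J. Wang. Linear-time approximation algorithms for computing numerical summation with provably small errors. *SIAM J. Comput.* 29, 2000. arXiv:cs/9907015.
5. P. Blanchard, N. J. Higham, and T. Mary. A class of fast and accurate summation algorithms. *SIAM J. Sci. Comput.* 42, 2020.
6. Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus: distortion accumulation and sequential reverse water-filling. *IEEE Trans. Inform. Theory* 63, 2017.
7. V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *Proc. COLT*, 2019.
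8. M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *Proc. FOCS*, 2020.
9. J. N. Pierce. Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inform. Theory* 16, 1970.
10. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.
11. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.
12. N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.
13. E. Kushilevitz and N. Nisan. *Communication Complexity.* Cambridge University Press, 1997.
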